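\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}

\title[Bayes Factors that Ignore Hidden Vertices]{The Divisibility of the Dirichlet Prior and Bayes Factors that Ignore Hidden Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Inserting hidden vertices into an edge of a tree leaves the statistical model unchanged, but with routine priors it changes the Bayes factor. We ask whether the new edges can be given a common prior that restores the usual conjugate Bayes factor for every data set. For binary variables and $k$ hidden vertices we show that this is possible exactly when the effective sample size is at least a threshold $\beta_k$, and that the prior is then unique and explicit. The thresholds satisfy $\beta_1=2$, $2<\beta_k<3$ for $k\geq 2$, and $3-\beta_k\sim 3/\sqrt{5k}$. Thus the symmetric Dirichlet prior on $2\times2$ stochastic matrices is infinitely divisible if and only if its effective sample size is at least three. In that case we obtain priors on phylogenetic trees that are consistent under subdivision, rerooting and removal of species. For variables with three or more states not even one hidden vertex can be concealed, whatever the effective sample size.
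\end{abstract}

\maketitle

\section{Introduction}

The graph $X\to Z$ and the graph $X\to Y_1\to\cdots\to Y_k\to Z$, with the $Y_i$ hidden and all variables binary, describe the same distributions of $(X,Z)$. Zwiernik and Smith \cite{ZS} observed that the two graphs nevertheless give different Bayes factors against independence when both carry the routine Dirichlet priors of \cite{HGC}. They also showed that, under independence, priors which are bounded and bounded away from zero add a term $k\log\log n$ to the log marginal likelihood of the longer graph. This is troubling in phylogenetics, where the number of ancestors drawn on a lineage is a convention, and where attaching an outgroup subdivides an edge.

These observations leave open whether the discrepancy is forced by the hidden vertices or only by the priors placed on the new edges. It can be removed trivially by making all but one of the transitions deterministic, as noted in \cite{ZS}, but this amounts to deleting the hidden vertices again. A routine method should make the parameters of different edges independent and should treat the edges alike. We therefore ask the following question. \emph{How many hidden vertices can such a method insert without changing the conjugate Bayes factor for any data set?}

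This is a question about convolution roots of the Dirichlet law on the semigroup of stochastic matrices, and the answer depends on the effective sample size $\beta$. For binary variables the number is zero if $\beta<2$. It is exactly one for the Jeffreys prior, which has $\beta=2$. It is finite if $2<\beta<3$, and it is unlimited if $\beta\geq3$. For variables with more than two states, and so in particular for nucleotides, it is always zero.

Earlier work on Dirichlet matrices concerns their convolution powers. Chamayou and Letac \cite{CL} and Le Jan and Lemaire \cite{LL} found the limits of long products, and the latter point out that a product of two Dirichlet matrices is in general not Dirichlet. Chafa\"\i{} \cite{Ch} showed that no absolutely continuous law of full support is idempotent, so the new edges cannot simply reuse the prior of the old one. Roots of a single stochastic matrix are studied in \cite{HL,JS}, and the closure of phylogenetic \emph{models} under multiplication motivates \cite{SFJ}. We know of no earlier result on roots of the Dirichlet \emph{law} under matrix multiplication.

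Our proofs use several existing ideas. The priors we construct have a Dirichlet density multiplied by a function of the odds ratio. This is the known form of the strong hyper Markov laws \cite{DL} for a $2\times2$ table; see \cite{GH} and \cite[Example 9]{BD}. We convolve such priors by means of an Abel transform. This device is a version, for stochastic matrices, of the calculus of Volterra kernels on the one-sheeted hyperboloid \cite{FV,BV}, and we prove the facts that we need. The negative result exploits prime nonnegative matrices, which go back to Richman and Schneider \cite{RS}; see also \cite{ES}.

In Section \ref{sec:example} we make the question precise. In Section \ref{sec:finite} we answer it for binary variables and apply the answer to trees. In Section \ref{sec:asym} we locate the threshold for long chains, and in Section \ref{sec:states} we treat larger state spaces. A short discussion follows, and the proofs are collected in the appendix.

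\section{The running example}\label{sec:example}

Let every variable take values in $\{0,\ldots,d-1\}$ and let $\cS_d$ be the set of $d\times d$ stochastic matrices. The model $X\to Z$ is parametrised by the distribution $\theta_x$ of $X$ and a transition matrix $A\in\cS_d$. The routine conjugate prior, often called BDeu, gives the joint table the law $\mathrm{Dir}(\beta/d^2,\ldots,\beta/d^2)$, where $\beta>0$ is the effective sample size. Equivalently, $\theta_x\sim\mathrm{Dir}(\beta/d,\ldots,\beta/d)$ is independent of $A$, and the rows of $A$ are independent with law $\mathrm{Dir}(\beta/d^2,\ldots,\beta/d^2)$. We write $\mu_\beta$ for this law of $A$. For a table of counts $\mathbf u$, let $\BF_0(\mathbf u)$ be the resulting Bayes factor against the independence model with its conjugate prior.

Now insert $k\geq1$ hidden vertices. As in \cite{ZS}, the prior of $\theta_x$ and the marginal likelihood of the independence model are left as they were. Let the $k+1$ transition matrices be independent of each other and of $\theta_x$, with a common law $\nu$. This \emph{edge prior} may be any probability measure on $\cS_d$. Write $\BF_k^\nu$ for the new Bayes factor. We say that $\nu$ \emph{conceals $k$ vertices} if $\BF_k^\nu(\mathbf u)=\BF_0(\mathbf u)$ for every $\mathbf u$.

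Let $\nu*\nu'$ be the law of $AB$ for independent $A\sim\nu$ and $B\sim\nu'$. Then
\[
\frac{\BF_k^\nu(\mathbf u)}{\BF_0(\mathbf u)}
=\frac{\int\prod_{i,j}A_{ij}^{u_{ij}}\dd\nu^{*(k+1)}}{\int\prod_{i,j}A_{ij}^{u_{ij}}\dd\mu_\beta}.
\]
Moments determine a measure on a compact set. Hence $\nu$ conceals $k$ vertices if and only if
\begin{equation}\label{eq:root}
\nu^{*(k+1)}=\mu_\beta .
\end{equation}
When \eqref{eq:root} has no solution, the failure is visible in samples of bounded size. Indeed, the edge priors form a weakly compact set. So there are then finitely many tables and an $\varepsilon>0$ such that every edge prior changes the Bayes factor of one of these tables by a relative amount of at least $\varepsilon$.

The example in \cite{ZS} has $d=2$, $\beta=4$ and $\nu=\mu_4$. With this choice the determinant of the product tends to zero, and each row converges in law to $\mathrm{Dir}(2,2)$ by \cite[Corollary 5]{LL}. This is the prior of the independence model, so $\BF_k^\nu(\mathbf u)\to1$ as $k\to\infty$ and the evidence in the data is lost. (Proposition 3.2 of \cite{ZS} gives the limit as zero. That cannot hold for all $\mathbf u$, because the marginal likelihoods of the samples of a given size sum to one.)

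\section{Finite sample invariance}\label{sec:finite}

In this section and the next, $d=2$. Our first result says that concealment is governed by a threshold.

\begin{theorem}\label{th:threshold}
For every $k\geq1$ there is a number $\beta_k$ such that an edge prior concealing $k$ vertices exists if and only if $\beta\geq\beta_k$. When it exists it is unique. Moreover $\beta_1=2$, and $2<\beta_k\leq3$ for all $k\geq2$.
\end{theorem}

The proof is in Section \ref{app:threshold}. It rests on an explicit description of the only possible candidate. Put $\kappa=\beta/2$ and write
\[
A=\begin{pmatrix}1-a&a\\ b&1-b\end{pmatrix},\qquad \eta=\det A=1-a-b,\qquad
R=2\sqrt{\frac{\min\{ab,(1-a)(1-b)\}}{|\eta|}} .
\]
The quantity $R$ is a function of the odds ratio of $A$. We also use
\[
x=-\log|\eta|,\qquad r=2\sinh(x/2).
\]
The length $x$ is additive along a chain. Under $\mu_\beta$ its Laplace transform is
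\begin{equation}\label{eq:Phi}
\Phi(s)=\int|\eta|^s\dd\mu_\beta
=\mathrm{const}\cdot\frac{\Gamma\left(\frac{s+\kappa}2\right)\Gamma\left(\frac{s+1}2\right)}{\Gamma\left(\frac{s+2\kappa}2\right)\Gamma\left(\frac{s+\kappa+1}2\right)},\qquad s>-\min(1,\kappa).
\end{equation}
For every $\beta>0$ and $t>0$, the function $\Phi^t$ is the Laplace transform of a probability density $\lambda_t$ on $(0,\infty)$. So the length can always be shared among the edges. The difficulty lies in sharing the whole matrix while keeping its entries nonnegative. Define
\begin{equation}\label{eq:GW}
G_t(r)=r\,e^{(\kappa-1/2)x}\lambda_t(x),\qquad W_t=\cA G_t,\qquad
\cA G(r)=\frac2\pi\int_0^{\pi/2}G(r\sin\theta)\dd\theta .
\end{equation}

\begin{proposition}\label{prop:criterion}
If $W_t$ is nondecreasing, then
\begin{equation}\label{eq:density}
\nu_t(\mathrm da\dd b)=|\eta|^{\kappa-2}\,\frac{W_t'(R)}{2R}\dd a\dd b
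\end{equation}
is a probability measure whose density is positive almost everywhere on $[0,1]^2$. An edge prior concealing $k$ vertices exists if and only if $W_{1/(k+1)}$ is nondecreasing, and it then equals $\nu_{1/(k+1)}$.
\end{proposition}

This is proved in Section \ref{app:criterion}. Since $\nu_1=\mu_\beta$, the ratio of the densities of $\nu_t$ and $\mu_\beta$ depends only on $R$. Thus the correction for hidden vertices changes the prior of the odds ratio, and leaves the conditional prior given the odds ratio as it was.

As a first example take the Jeffreys prior, $\beta=2$, and $k=1$. By \eqref{eq:Phi}, $\Phi(s)^{1/2}$ is proportional to $\Gamma(\frac{s+1}2)/\Gamma(\frac s2+1)$. So $|\eta|$ has density $\frac2\pi(1-\eta^2)^{-1/2}$, and
\begin{equation}\label{eq:jeffreys}
G_{1/2}(r)=\frac2\pi\sqrt{\tanh(x/2)} .
\end{equation}
This function is increasing, hence so is $W_{1/2}$, and one vertex can be concealed. By Theorem \ref{th:threshold} no larger number can.

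As a second example take the uniform prior, $\beta=4$. Here $\Phi(s)=2/((s+1)(s+2))$ and $G_{1/2}(r)=\sqrt2\,rI_0(x/2)$, where $I_0$ is the modified Bessel function. For the table with rows $(13,9)$ and $(4,18)$ analysed in \cite{ZS}, the edge prior $\nu_{1/(k+1)}$ returns the value $\BF_0=11.47$ for every $k$. There is no conflict with the term $k\log\log n$ found there, because our priors do not satisfy the boundedness assumptions. For instance, under $\nu_{1/2}$ the density of $|\eta|$ tends to zero like $(\log(1/|\eta|))^{-1/2}$ as $\eta\to0$.

For $\beta\geq3$ the construction extends to all trees. Let $T$ be a tree with a binary variable at each vertex and a hyperparameter $t_e>0$ on each edge.

\begin{theorem}\label{th:trees}
Let $\beta\geq3$. Then $\nu_t$ is defined for all $t>0$, and $\nu_s*\nu_t=\nu_{s+t}$. Root $T$ at any vertex. Give the root distribution the prior $\mathrm{Beta}(\kappa,\kappa)$ and the edge $e$ the prior $\nu_{t_e}$, all independently. Then the following hold.
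\begin{enumerate}
\item[(i)] The induced prior on the joint distribution does not depend on the root.
\item[(ii)] Let $S$ be a nonempty set of vertices. Form the smallest subtree containing $S$ and suppress its degree two vertices outside $S$, adding the hyperparameters of merged edges. This tree and $T$ induce the same prior on the distribution of the variables in $S$.
\item[(iii)] If the hyperparameters on the path between two vertices sum to one, their joint table has the prior $\mathrm{Dir}(\beta/4,\ldots,\beta/4)$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:trees}. In particular, attaching an outgroup to an edge, and dividing $t_e$ between the two halves, does not alter the marginal likelihood of the data on the original species. Observations on the outgroup may of course still be informative about the tree.

\section{Asymptotic analysis}\label{sec:asym}

The bound $\beta_k\leq3$ comes from the function
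\begin{equation}\label{eq:g}
g_\beta(x)=\frac{\sinh(x/2)+\sinh((\beta-1)x/2)}{x\cosh(x/2)}
=\frac\beta2\left(1+\frac{\beta(\beta-3)}{24}x^2+O(x^4)\right),
\end{equation}
which is the limiting shape of $G_t$ as $t\to0$. It is increasing when $\beta\geq3$, but decreases near the origin when $\beta<3$. For $t>0$ the function $G_t$ contains an additional factor $r^{\kappa t}$, which can compensate for a small decrease. Balancing the two effects gives the following result, proved in Section \ref{app:asym}.

\begin{theorem}\label{th:asym}
We have $\beta_k<3$ for every $k$, and
\[
\beta_k=3-\frac{3+o(1)}{\sqrt{5k}}\qquad\text{as }k\to\infty .
\]
In particular, $\mu_\beta$ has convolution roots of all orders if and only if $\beta\geq3$.
\end{theorem}

So for $2\leq\beta<3$ there is a largest number of vertices that can be concealed, and it is asymptotic to $9/(5(3-\beta)^2)$ as $\beta\uparrow3$. It also follows that the hypothesis of Theorem \ref{th:trees} is sharp. If $\beta<3$, no family of edge priors whose hyperparameter adds under subdivision can contain $\mu_\beta$.

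\section{More than two states}\label{sec:states}

One might expect a larger state space merely to raise the thresholds. In fact there is no threshold at all, and the obstruction does not depend on conjugacy.

\begin{theorem}\label{th:states}
Let $d\geq3$ and $\alpha>0$. Let $\mu$ be a probability measure on $\cS_d$ whose density lies between two positive multiples of $\prod_{i,j}A_{ij}^{\alpha-1}$. Then there is no probability measure $\nu$ on $\cS_d$ and no integer $m\geq2$ with $\nu^{*m}=\mu$.
\end{theorem}

The choice $\alpha=\beta/d^2$ covers every $\mu_\beta$. The choice $\alpha=1$ covers every prior which is bounded and bounded away from zero.

The proof is in Section \ref{app:states}, and its idea is as follows. Some matrices on the boundary of $\cS_d$ can be factorised only if all factors but one are permutations. To give their neighbourhoods enough mass, a root must often be close to a permutation. But then all $m$ factors are close to permutations too often, and the product has too much mass there. This settles every case except $d=3$, $m=2$, where the two estimates balance and a further argument is needed.

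\section{Discussion and conclusions}

For binary characters, the dependence on degree two vertices found in \cite{ZS} can be removed without giving up independence of the edge parameters or the conjugate answer for an observed pair. The edge prior must then depend on how finely the edge is divided, and by uniqueness there is no freedom in how it does so. Arbitrary subdivisions require $\beta\geq3$. This admits the uniform prior, but excludes the Jeffreys prior and the common default $\beta=1$.

For three or more states, the requirement that an edge be divisible into two independent and identically distributed halves is incompatible with every symmetric Dirichlet prior, and with every prior that is bounded and bounded away from zero. Here the objection of \cite{ZS} cannot be met by a better choice of common prior for the new edges.

We have not found a closed form for $\beta_k$ when $k\geq2$, and we have not shown that the sequence is increasing. Dirichlet priors with unequal cell parameters also remain to be studied.

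\appendix
\section{Appendix}

\subsection{Balanced measures}\label{app:balanced}

Let $\cS^+=\{A\in\cS_2:\eta>0\}$ and put $\xi=a-b$. Then $(\eta,\xi)$ are coordinates on $\cS_2$, and exchanging the rows sends $(\eta,\xi)$ to $(-\eta,\xi)$. For a column vector $c\in(0,\infty)^2$ define
\[
A^c=\operatorname{diag}(Ac)^{-1}A\operatorname{diag}(c),\qquad J_c(A)=\frac{c_0c_1}{(Ac)_0(Ac)_1}.
\]
With $cc'$ denoting the componentwise product, direct calculation gives
\begin{gather}
\eta(A^c)=J_c(A)\eta(A),\qquad J_{c'}(A)J_c(A^{c'})=J_{cc'}(A),\label{eq:co1}\\
(AB)^c=A^{Bc}B^c,\qquad J_c(AB)=J_{Bc}(A)J_c(B).\label{eq:co2}
\end{gather}
A finite measure $\nu$ on $\cS^+$ is \emph{$\kappa$-balanced}, or simply \emph{balanced}, if
\[
\int f(A^c)J_c(A)^\kappa\dd\nu=\int f\dd\nu
\]
for all $c$ and all continuous $f$ on $\cS_2$. By \eqref{eq:co1} this says that $\eta^{-\kappa}\nu$ is invariant under the maps $A\mapsto A^c$. In particular, $\eta^s\nu$ is then $(\kappa+s)$-balanced for every $s>0$.

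The point mass at the identity $I$ is balanced. Balance is preserved by nonnegative linear combinations and by weak limits carried by $\cS^+$. It is also preserved by convolution, as one sees by using \eqref{eq:co2} and integrating first over $A$ and then over $B$.

\begin{lemma}\label{lem:moments}
A finite measure $\nu$ on $\cS^+$ is balanced if and only if, for all even $j\geq0$ and all $|y|<1$,
\begin{equation}\label{eq:moments}
\int\eta^j\left((1+\xi y)^2-\eta^2y^2\right)^{-\kappa-j}\dd\nu=(1-y^2)^{-\kappa-j}\int\eta^j\dd\nu .
\end{equation}
A balanced measure is determined by its $\eta$-marginal.
\end{lemma}

\begin{proof}
Rescaling $c$ does not change $J_c$. Taking $c=(1-y,1+y)^\top$, we see that \eqref{eq:moments} says
\[
\int\eta^jJ_c^{\kappa+j}\dd\nu=\int\eta^j\dd\nu\quad\text{for all }c.
\]
This is the balance condition for $f=\eta^j$.

The coefficient of $y^n$ in the integrand on the left of \eqref{eq:moments} is $\binom{-2\kappa-2j}{n}\eta^j\xi^n$ plus a linear combination of the monomials $\eta^{j+2l}\xi^{n-2l}$ with $l\geq1$. By induction on $n$, the identities \eqref{eq:moments} determine all moments of $(\eta^2,\xi)$ from those of $\eta^2$. So a measure on $\cS^+$ satisfying them is determined by the moments of $\eta^2$.

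Finally, let $\nu$ satisfy \eqref{eq:moments}, and let $\nu'$ be the image of $J_{c'}^\kappa\nu$ under $A\mapsto A^{c'}$. By \eqref{eq:co1},
\[
\int\eta^jJ_c^{\kappa+j}\dd\nu'=\int\eta^jJ_{cc'}^{\kappa+j}\dd\nu=\int\eta^j\dd\nu
\]
for all $c$ and even $j$. Hence $\nu'$ satisfies \eqref{eq:moments} and has the same moments of $\eta^2$ as $\nu$. So $\nu'=\nu$, and $\nu$ is balanced.
\end{proof}

On the part of $\cS^+$ where $ab>0$, define $\rho\in(0,1)$ and $w\in\mathbb R$ by
\[
\frac a{1-a}=\rho e^w,\qquad \frac b{1-b}=\rho e^{-w}.
\]
Then $R=2\rho/\sqrt{1-\rho^2}$, so $(R,w)\in(0,\infty)\times\mathbb R$ are coordinates. The map $A\mapsto A^c$ translates $w$ by $\log(c_1/c_0)$ and fixes $R$. We have
\begin{equation}\label{eq:coords}
e^x=\frac{1+2\rho\cosh w+\rho^2}{1-\rho^2},\qquad
\left|\frac{\partial w}{\partial x}\right|=\frac{e^{x/2}}{\sqrt{r^2-R^2}},\qquad
\mathrm dR\dd w=\frac{2\dd a\dd b}{\eta^2R},
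\end{equation}
where the derivative is taken at fixed $R$, and $r$ ranges over $[R,\infty)$.

Let $\mu_\beta^+$ be $\mu_\beta$ conditioned on $\cS^+$. Since $a(1-a)b(1-b)=\eta^2\rho^2/(1-\rho^2)^2$, the density of $\mu_\beta^+$ in the coordinates $(R,w)$ is $\eta^\kappa$ times a function of $R$. So $\mu_\beta^+$ is balanced.

\begin{lemma}\label{lem:abel}
Let $G\geq0$ be continuous on $[0,\infty)$ with $G(0)=0$, and suppose that $\lambda(x)=e^{-(\kappa-1/2)x}G(r)/r$ is integrable. A balanced measure whose $x$-marginal has density $\lambda$ exists if and only if $W=\cA G$ is nondecreasing. In that case the measure is $\frac12\eta^\kappa\dd W(R)\dd w$, and $G\geq W$.
\end{lemma}

\begin{proof}
On each of the segments $\{b=0<a<1\}$ and $\{a=0<b<1\}$, the maps $A\mapsto A^c$ act by translating the logit of the nonzero coordinate. A nonzero invariant measure there has infinite mass near $I$. So a balanced measure gives these segments no mass. If it has no atom at $I$, translation invariance shows that it equals $\frac12\eta^\kappa M(\mathrm dR)\dd w$ for a locally finite measure $M$ on $(0,\infty)$. Conversely, any finite measure of this form is balanced.

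By \eqref{eq:coords}, counting both signs of $w$, the $x$-marginal of such a measure has density $e^{-(\kappa-1/2)x}G_M(r)/r$, where
\[
G_M(r)=\int_{(0,r)}\frac{r\,M(\mathrm dR)}{\sqrt{r^2-R^2}}\ \geq\ M((0,r)).
\]
We now use Tonelli's theorem and the identity
\[
\int_R^r\frac{s\dd s}{\sqrt{(s^2-R^2)(r^2-s^2)}}=\frac\pi2 .
\]
They give $\cA G_M(r)=M((0,r))$. This proves necessity and the last sentence of the lemma. They also give, for every measurable $G\geq0$,
\[
\int_0^z\frac{r\,\cA G(r)}{\sqrt{z^2-r^2}}\dd r=\int_0^zG(s)\dd s .
\]
If $W$ is nondecreasing, take $M=\mathrm dW$. Since $W$ is continuous and $W(0)=0$, we have $\cA G_M=W=\cA G$. The last display then shows that $G_M=G$ almost everywhere.
\end{proof}

\begin{lemma}\label{lem:levy}
Let $g\geq0$ be continuous and nondecreasing on $[0,\infty)$, and suppose that $\ell(x)=e^{-\kappa x}g(x)/(1-e^{-x})$ is integrable on $[1,\infty)$. Then there is a $\kappa$-balanced probability measure $\nu$ with
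\[
\int\eta^s\dd\nu=\exp\left(-\int_0^\infty(1-e^{-sx})\ell(x)\dd x\right),\qquad s\geq0 .
\]
\end{lemma}

\begin{proof}
The integrable function $\min(1,nx)\ell(x)$ corresponds to $G(r)=\min(1,nx)g(x)$. This is nondecreasing, and hence so is $\cA G$. Lemma \ref{lem:abel} gives a balanced measure $\tau_n$ with this $x$-marginal. The compound Poisson law $e^{-\tau_n(\cS^+)}\sum_{j\geq0}\tau_n^{*j}/j!$ is balanced, and satisfies the required formula with $\min(1,nx)\ell(x)$ in place of $\ell(x)$. Any weak limit point on $\cS_2$ satisfies the formula for $s>0$. Letting $s\downarrow0$ shows that it is carried by $\cS^+$, so it is balanced.
\end{proof}

\subsection{Proof of Proposition \ref{prop:criterion}}\label{app:criterion}

\subsubsection*{The densities $\lambda_t$}
Under $\mu_\beta$ the variable $\eta$ is the difference of two independent $\mathrm{Beta}(\alpha,\alpha)$ variables, where $\alpha=\kappa/2$. Selberg's integral in dimension two \cite[Theorem 8.1.1]{AAR} states that, for $\gamma>-\min(1/2,\alpha)$,
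\[
\int|\eta|^{2\gamma}\dd\mu_\beta=\mathrm{const}\cdot
\frac{\Gamma(\alpha+\gamma)^2\,\Gamma(1+2\gamma)}{\Gamma(2\alpha+\gamma)\,\Gamma(2\alpha+2\gamma)\,\Gamma(1+\gamma)} .
\]
The duplication formula gives \eqref{eq:Phi}. The integral formula for the digamma function then gives
\begin{equation}\label{eq:K}
-\frac{\Phi'(s)}{\Phi(s)}=\int_0^\infty e^{-(s+\kappa)x}K(x)\dd x,\qquad
K(x)=\left(1+e^{(\kappa-1)x}\right)\frac{1-e^{-\kappa x}}{1-e^{-2x}} .
\end{equation}
So $\Phi^t$ is the Laplace transform of an infinitely divisible law on $[0,\infty)$, without drift, whose L\'evy density is
\begin{equation}\label{eq:levy}
t\,e^{-\kappa x}\frac{K(x)}x=t\,e^{-\kappa x}\frac{g_\beta(x)}{1-e^{-x}} .
\end{equation}
Put
\[
L(x)=e^{-x/2}K(x)=\frac{\sinh(x/2)+\sinh((\beta-1)x/2)}{\sinh x},\qquad q(x)=\frac{L(x)-\kappa}x .
\]
The function $q$ is odd and holomorphic in the strip $|\operatorname{Im}x|<\pi$, and grows at most exponentially on the real line. Let $q^{\star n}$ be its powers under the convolution $f\star g(x)=\int_0^xf(y)g(x-y)\dd y$. These are also odd and holomorphic. If $|q|\leq B$ on the segment from $0$ to $x$, then $|q^{\star n}(x)|\leq B^n|x|^{n-1}/(n-1)!$. Hence
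\[
Q=\sum_{n\geq1}\frac{t^{n-1}}{n!}q^{\star n}
\]
is odd and holomorphic in the strip.

Write $\sigma=s+\kappa-1/2$ and let $\hat q$ be the Laplace transform of $q$. By \eqref{eq:K}, for large $\sigma$ the function $\Phi(s)^t$ is a constant multiple of $\sigma^{-\kappa t}\exp(t\hat q(\sigma))$. Inverting term by term gives
\begin{equation}\label{eq:U}
\begin{gathered}
\lambda_t(x)=C_te^{-(\kappa-1/2)x}x^{\kappa t-1}U(x),\\
U(x)=1+x\int_0^1t\,v^{\kappa t-1}Q(x(1-v))\dd v,
\end{gathered}
\end{equation}
where $C_t>0$ depends on $t$ and $\beta$. Therefore
\begin{equation}\label{eq:V}
G_t(r)=C_t\,r^{\kappa t}V(r),\qquad V(r)=(r/x)^{1-\kappa t}U(x).
\end{equation}
Since $x=2\operatorname{arsinh}(r/2)$, the function $V$ is even and holomorphic for $|\operatorname{Im}r|<2$, with $V(0)=1$. So Lemma \ref{lem:abel} applies to $G_t$, and $W_t$ is real analytic and nonconstant on $(0,\infty)$.

\subsubsection*{Existence}
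Suppose that $W_t$ is nondecreasing. Let $\nu_t^+$ be the balanced probability measure given by Lemma \ref{lem:abel}. Let $F$ be the $2\times2$ transposition matrix, and let $\nu_t$ be the law of $F^\epsilon A$, where $A\sim\nu_t^+$ and $\epsilon\in\{0,1\}$ is an independent fair coin. By \eqref{eq:coords} this law has the density \eqref{eq:density}. The density is positive almost everywhere because $W_t'$ is analytic and not identically zero.

Let $m=k+1$ and $t=1/m$. The measures $(\nu_t^+)^{*m}$ and $\mu_\beta^+$ are balanced and have the same $\eta$-marginal, so they are equal. Conjugation by $F$ sends $w$ to $-w$ and hence preserves $\nu_t^+$. In a product of independent matrices with law $\nu_t$, the factors $F^\epsilon$ can therefore be moved to the left without changing the law. This gives $\nu_t^{*m}=\mu_\beta$.

\subsubsection*{Necessity}
Write $\mu=\mu_\beta$, and let $\nu$ be any probability measure on $\cS_2$ with $\nu^{*m}=\mu$. Put $m_\nu(j,n)=\int\eta^j\xi^n\dd\nu$. For even $j$ we have $m_\nu(j,0)=\Phi(j)^{1/m}$. So under $\nu$ the length $x$ is finite and has density $\lambda_{1/m}$.

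For $N>0$ define an operator on formal power series in $y$ by
\[
T_\nu f(y)=\int(1+\xi y)^{-N}f\left(\frac{\eta y}{1+\xi y}\right)\dd\nu ,
\]
so that
\begin{equation}\label{eq:T}
T_\nu y^j=\sum_{n\geq0}\binom{-N-j}{n}m_\nu(j,n)\,y^{j+n}.
\end{equation}
This is the average of the substitution $c\mapsto Ac$ in functions homogeneous of degree $-N$, evaluated at $c=(1-y,1+y)^\top$. Hence $T_\mu=T_\nu^m$, and $T_\mu$ commutes with $T_\nu$.

The operator $T_\mu$ is triangular with diagonal entries $m_\mu(j,0)$. These vanish for odd $j$, and are positive and strictly decreasing along even $j$. For even $j$, any eigenvector with eigenvalue $m_\mu(j,0)$ must therefore have lowest term of degree $j$. So this eigenspace has dimension at most one.

Fix an even $j$, and take $N=2\kappa+j$ and $f_j=y^j(1-y^2)^{-\kappa-j}$. The identity \eqref{eq:moments} is equivalent to $T_\nu f_j=m_\nu(j,0)f_j$. It involves only $(\eta^2,\xi)$, so it holds for $\mu$ because $\mu_\beta^+$ is balanced. By commutation, $T_\nu f_j$ is a multiple of $f_j$, and the lowest term shows that the multiple is $m_\nu(j,0)$. Thus $\nu$ satisfies \eqref{eq:moments} for all even $j$. By Lemma \ref{lem:moments}, the law of $(|\eta|,\xi)$ under $\nu$ is balanced. By Lemma \ref{lem:abel}, $W_{1/m}$ is nondecreasing and this law is $\nu_{1/m}^+$.

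\subsubsection*{Uniqueness}
It remains to show that $m_\nu(j,n)=0$ for odd $j$, since then $\nu$ is invariant under exchange of rows and equals $\nu_{1/m}$. Fix any $N>0$. The measure $\mu$ has this invariance, so $T_\mu$ annihilates odd series. It is injective on even series, so its kernel consists exactly of the odd series. The operator $T_\nu$ preserves this kernel, and \eqref{eq:T} gives $m_\nu(j,n)=0$ when $j$ and $n$ are both odd.

Suppose that $n$ is minimal such that $m_\nu(j,n)\neq0$ for some odd $j$. Then $n$ is even. Put $\varphi(s)=\int\operatorname{sgn}(\eta)|\eta|^s\xi^n\dd\nu$. For every odd $j$, the coefficient of $y^{j+mn}$ in $T_\nu^my^j=0$ gives
\[
\varphi(j)\varphi(j+n)\cdots\varphi(j+(m-1)n)=0 .
\]
As a function of $j$, the left side is bounded and holomorphic in the right half-plane. The odd integers violate the Blaschke condition, so it vanishes identically. One factor must then vanish identically, and so $\varphi=0$. This contradicts the choice of $n$. \qed

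\subsection{Proof of Theorem \ref{th:threshold}}\label{app:threshold}

Call $(\beta,t)$ \emph{admissible} if there is a $\kappa$-balanced measure under which $x$ has density $\lambda_t$. By Lemma \ref{lem:abel} and Proposition \ref{prop:criterion}, $k$ vertices can be concealed exactly when $(\beta,1/(k+1))$ is admissible, and the prior is then unique. In this proof $v=x/2$.

First, $(3,t)$ is admissible for every $t>0$. Indeed,
\begin{equation}\label{eq:g3}
g_3(x)=\frac{\tanh v+2\sinh v}{2v}.
\end{equation}
The numerator vanishes at zero and has second derivative $2\sinh v\,(1-\cosh^{-3}v)>0$. Hence $g_3'>0$ on $(0,\infty)$. In view of \eqref{eq:levy}, Lemma \ref{lem:levy} with $g=tg_3$ gives the claim.

Second, if $(\beta,t)$ is admissible and $\beta'>\beta\geq2$, then $(\beta',t)$ is admissible. Put $\kappa'=\beta'/2$. After normalisation, $\eta^{\kappa'-\kappa}\nu_t^+$ is a $\kappa'$-balanced probability measure. Under it $x$ has L\'evy density $te^{-\kappa'x}g_\beta(x)/(1-e^{-x})$. For $\beta\geq2$ the derivative
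\[
\frac{\partial g_\beta}{\partial\beta}=\frac{\cosh((\beta-1)v)}{2\cosh v}
\]
is positive and nondecreasing in $v$. So Lemma \ref{lem:levy} applies with $\kappa'$ and $g=t(g_{\beta'}-g_\beta)$. The convolution of the two measures is $\kappa'$-balanced, and has the L\'evy density \eqref{eq:levy} for $\beta'$.

Third, suppose that $(\beta,t)$ is admissible and $\beta\leq2$. By Lemma \ref{lem:abel}, $G_t(r)\geq W_t(1)>0$ for $r\geq1$. So for some $c>0$ we have $\lambda_t(x)\geq ce^{-\kappa x}$ for all large $x$, and
\[
\liminf_{s\downarrow-\kappa}\,(s+\kappa)\Phi(s)^t>0 .
\]
By \eqref{eq:Phi}, the pole of $\Phi$ at $-\kappa$ is simple if $\beta<2$ and double if $\beta=2$. Hence $t\geq1$ in the first case and $t\geq1/2$ in the second. The pair $(2,1/2)$ is admissible by \eqref{eq:jeffreys}.

Finally, the set of $\beta$ for which \eqref{eq:root} has a solution is closed. This is because the probability measures on $\cS_2$ form a weakly compact set, and both convolution and $\beta\mapsto\mu_\beta$ are weakly continuous. By the three steps above, this set is an interval $[\beta_k,\infty)$ with $2\leq\beta_k\leq3$, and $\beta_k=2$ if and only if $k=1$. \qed

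\subsection{Proof of Theorem \ref{th:trees}}\label{app:trees}

By Section \ref{app:threshold}, every pair $(\beta,t)$ with $\beta\geq3$ is admissible. Lemma \ref{lem:moments} gives $\nu_s^+*\nu_t^+=\nu_{s+t}^+$. Moving the factors $F^\epsilon$ to the left, as before, gives $\nu_s*\nu_t=\nu_{s+t}$.

Let $p\sim\mathrm{Beta}(\kappa,\kappa)$ and $A\sim\nu_t^+$ be independent. For a unique $w'\in\mathbb R$, the joint table $P=\operatorname{diag}(1-p,p)A$ is proportional to
\[
\begin{pmatrix}1&\rho e^w\\ \rho e^{w'}&e^{w+w'}\end{pmatrix}.
\]
The logit of $p$ is $w'$ plus a function of $(R,w)$, and has density proportional to $(p(1-p))^\kappa$. Since $\det P=p(1-p)\eta$, the law of $P$ is proportional to $(\det P)^\kappa\dd W_t(R)\dd w\dd w'$. This is symmetric in $w$ and $w'$, so $P^\top$ has the law of $P$.

Conjugation by $F$ preserves the laws of $A$ and $P$. So if $\nu_t^+$ is replaced by $\nu_t$, the table has the law of $PF^\epsilon$, and this law is again invariant under transposition. Thus the distribution at the head of an edge and the reversed transition matrix are independent, with laws $\mathrm{Beta}(\kappa,\kappa)$ and $\nu_t$. Moving the root across one edge therefore preserves the prior, which proves (i).

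For (ii), place the root in $S$. Edges outside the subtree do not affect the distribution of the variables in $S$, and suppressing a vertex multiplies two independent transition matrices. Part (iii) follows from (ii) and $\nu_1=\mu_\beta$. \qed

\subsection{Proof of Theorem \ref{th:asym}}\label{app:asym}

Fix $\gamma>0$, put $\beta=3-\gamma\sqrt t$, and let $t\to0$. We show that, for small $t$, the function $W_t$ is nondecreasing if $\gamma^2<9/5$ and is not if $\gamma^2>9/5$. Taking $t=1/(k+1)$ then gives the asymptotic formula. It also gives $\beta_k<3$ for every $k$, because a root of order $j(k+1)$ yields a root of order $k+1$.

\subsubsection*{The limit of $V$}
In \eqref{eq:U}, $Q-q\to0$ locally uniformly in the strip, and the probability measure $\kappa tv^{\kappa t-1}\dd v$ converges to the point mass at zero. Hence $U-L/\kappa\to0$ locally uniformly. By \eqref{eq:V} and \eqref{eq:g3}, $V$ converges locally uniformly for $|\operatorname{Im}r|<2$ to
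\[
V_0(r)=\tfrac23g_3(x)=1+\frac{r^4}{320}+O(r^6),
\]
and $V_0'>0$ on $(0,\infty)$.

We also need the coefficient $b_1$ of $r^2$ in $V$. We have $q(x)=\kappa(\beta^2-3\beta-1)x/24+O(x^3)$ and $Q-q=O(x^3)$. Since $r/x=1+x^2/24+O(x^4)$, equations \eqref{eq:U} and \eqref{eq:V} give
\[
b_1=\frac{\beta^2-3\beta-1}{24(1+\kappa t)}+\frac{1-\kappa t}{24}
=\frac{\beta(\beta-3)-\kappa^2t^2}{24(1+\kappa t)}\sim-\frac{\gamma\sqrt t}8 .
\]

\subsubsection*{Bounded $r$}
The sign of $W_t'(r)$ is that of
\[
D(r)=\frac{r^{1-\kappa t}}{C_t}W_t'(r)
=\frac2\pi\int_0^{\pi/2}\sin^{\kappa t}\theta\,\bigl[\kappa tV(r\sin\theta)+r\sin\theta\,V'(r\sin\theta)\bigr]\dd\theta .
\]
The function $D$ is even and holomorphic, and converges locally uniformly to $D_0=\cA(rV_0')$. Write $D(r)=d_0+d_1r^2+r^4E(r)$. Then
\[
d_0\sim\tfrac32t,\qquad d_1\sim-\tfrac18\gamma\sqrt t,
\]
and $E$ converges locally uniformly to $E_0=D_0/r^4$. The function $E_0$ is positive on $[0,\infty)$, and $E_0(0)=\frac4{320}\cdot\frac38=\frac3{640}$.

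For fixed $z>0$ and $r^2=z\sqrt t$ we obtain
\[
\frac{D(r)}t\longrightarrow\frac32-\frac\gamma8z+\frac3{640}z^2 .
\]
This quadratic has discriminant $(\gamma^2-9/5)/64$. If $\gamma^2>9/5$ it is negative for some $z>0$, so $W_t$ is not nondecreasing for small $t$.

From now on let $\gamma^2<9/5$. Choose $e_0<3/640$ with $\gamma^2/64<6e_0$. There is $r_0>0$ such that $E\geq e_0$ on $[0,r_0]$ for all small $t$. Also $d_1^2<4d_0e_0$ for small $t$, so $D>0$ on $[0,r_0]$. On any fixed compact subset of $[r_0,\infty)$ we have $D>0$ for small $t$, because $D_0>0$ there.

\subsubsection*{Large $r$}
Let $t$ be so small that $5/4\leq\kappa\leq3/2$. Since $z/(e^z-1)$ is decreasing, \eqref{eq:K} gives
\[
\frac{K'(x)}{K(x)}=\frac{\kappa-1}{1+e^{-(\kappa-1)x}}+\frac\kappa{e^{\kappa x}-1}-\frac2{e^{2x}-1}\geq\frac{\kappa-1}2\geq\frac18 .
\]
Put $p(x)=e^{\kappa x}\lambda_t(x)$. The identity $(\Phi^t)'=t(\Phi'/\Phi)\Phi^t$ means that
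\[
xp(x)=t\int_0^xK(x-y)p(y)\dd y .
\]
Differentiating gives $(xp)'\geq xp/8$, so $p'\geq0$ for $x\geq8$. As $G_t=(1-e^{-x})p$, we have $G_t'\geq0$ on $[r_1,\infty)$, where $r_1=2\sinh4$.

For $r\geq2r_1$ and $0\leq s\leq r_1$, the weight $r/\sqrt{r^2-s^2}$ lies in $[1,2]$. Hence, for all $r\geq2r_1$,
\[
\frac{\pi r^2}2W_t'(r)=\int_0^r\frac{r\,sG_t'(s)}{\sqrt{r^2-s^2}}\dd s
\geq\int_0^{r_1}\bigl[(sG_t'(s))_+-2(sG_t'(s))_-\bigr]\dd s .
\]
The right side does not depend on $r$. It is positive for small $t$, because
\[
sG_t'(s)/C_t=s^{\kappa t}\bigl(\kappa tV(s)+sV'(s)\bigr)\longrightarrow sV_0'(s)
\]
uniformly on $(0,r_1]$, and the limit is positive there. The interval $(0,2r_1]$ is covered by the previous step, so $W_t'>0$ on $(0,\infty)$ for small $t$. \qed

\subsection{Proof of Theorem \ref{th:states}}\label{app:states}

Suppose that $\nu^{*m}=\mu$. Below, $c$ and $C$ denote positive constants which do not depend on the small parameters $\varepsilon$ and $\delta$. We use the maximum absolute row sum norm, and write $\Delta(A)$ for the distance from $A$ to the set of permutation matrices. Then $\Delta(AB)\leq\Delta(A)+\Delta(B)$ on $\cS_d$. With $n=d(d-1)$, the assumption on the density gives $\mu(\Delta\leq\varepsilon)\leq C\varepsilon^{n\alpha}$. Since $\nu(\Delta\leq\varepsilon)^m\leq\mu(\Delta\leq m\varepsilon)$,
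\begin{equation}\label{eq:small}
\nu(\Delta\leq\varepsilon)\leq C\varepsilon^{n\alpha/m}.
\end{equation}

If $A,B\in\cS_d$ have all diagonal entries at least $1/3$, then
\begin{equation}\label{eq:entries}
A_{ij}\leq3(AB)_{ij},\qquad B_{ij}\leq3(AB)_{ij}.
\end{equation}
A stochastic matrix with a stochastic inverse is a permutation matrix. By compactness, if $AB$ is close enough to $I$, the condition on the diagonals holds after replacing $(A,B)$ by $(A\Pi,\Pi^{-1}B)$ for some permutation matrix $\Pi$. Consequently
\begin{equation}\label{eq:factors}
\max\{\Delta(A),\Delta(B)\}\leq3\Delta(AB)\quad\text{whenever $\Delta(AB)$ is small enough.}
\end{equation}

\subsubsection*{A pattern of zeros}
Take congruences modulo $3$ if $d=3$ and modulo $4$ if $d\geq4$. Let $\cZ$ consist of the pairs $(i,j)$ with $i\neq j$ and $j-i\equiv0$ or $1$. Let $\cH$ consist of the other off-diagonal pairs. If $d=3$ then $|\cZ|=3=n/2$. If $d\geq4$, let $n_0,\ldots,n_3$ be the sizes of the residue classes, which differ by at most one. Then
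\begin{equation}\label{eq:zeros}
|\cZ|=\sum_in_i^2-d+(n_0+n_2)(n_1+n_3)\leq\frac{d^2}2-d+1<\frac n2 .
\end{equation}

Draw an arrow $(i,j)\to(j,l)$ whenever $(i,j)\in\cH$ and $l\equiv i+1$. Then $(j,l)\in\cH$ and $(i,l)\in\cZ$. The resulting directed graph on $\cH$ is strongly connected. For $d=3$ it is the cycle $02\to21\to10\to02$. For $d\geq4$ the residues run through the cycle
\[
02\to21\to13\to32\to20\to03\to31\to10\to02,
\]
which contains all eight possible pairs of residues, and at each step $l$ may be chosen freely within its class.

Fix a small $h>0$. Let $\mathcal P_\varepsilon$ be the set of stochastic matrices with entries in $[h,2h]$ on $\cH$ and in $[0,\varepsilon]$ on $\cZ$. We claim that, for $\varepsilon<h^2/16$,
\begin{equation}\label{eq:rigid}
AB\in\mathcal P_\varepsilon\quad\Longrightarrow\quad\min\{\Delta(A),\Delta(B)\}\leq C_1\varepsilon ,
\end{equation}
where $C_1$ depends only on $d$ and $h$. Put $P=AB$. As $h$ is small we may assume \eqref{eq:entries}, so both factors are at most $3\varepsilon$ on $\cZ$. For $(i,j)\in\cH$,
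\[
A_{ij}+B_{ij}\geq P_{ij}-\sum_{l\neq i,j}A_{il}B_{lj}\geq h-36dh^2\geq h/2 .
\]
For each arrow $(i,j)\to(j,l)$ we have $A_{ij}B_{jl}\leq P_{il}\leq\varepsilon$. So $A_{ij}\geq h/4$ implies $B_{jl}\leq4\varepsilon/h<h/4$, and hence $A_{jl}\geq h/4$. By strong connectivity there are two cases. Either $A\geq h/4$ on all of $\cH$, and then $B\leq4\varepsilon/h$ on $\cH$. Or $A<h/4$ on all of $\cH$, and then $B\geq h/4$ and $A\leq4\varepsilon/h$ on $\cH$. This proves \eqref{eq:rigid}.

Now let $A_1\cdots A_m\in\mathcal P_\varepsilon$ with $\varepsilon$ small. There is a first index $i$ with $\Delta(A_1\cdots A_i)>C_1\varepsilon$. Then $\Delta(A_1\cdots A_{i-1})\leq C_1\varepsilon$, and \eqref{eq:rigid} gives $\Delta(A_{i+1}\cdots A_m)\leq C_1\varepsilon$. Repeated use of \eqref{eq:factors} gives $\Delta(A_j)\leq C\varepsilon$ for every $j\neq i$. By \eqref{eq:small},
\[
c\,\varepsilon^{|\cZ|\alpha}\leq\mu(\mathcal P_\varepsilon)\leq C\varepsilon^{n\alpha(m-1)/m}.
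\]
Letting $\varepsilon\to0$ gives $|\cZ|\geq n(m-1)/m$. By \eqref{eq:zeros} this is impossible for $d\geq4$. For $d=3$ it forces $m=2$.

\subsubsection*{The case $d=3$, $m=2$}
Let $P_0$ have entries $0$ on $\cZ$ and $1/2$ elsewhere. This is a classical example of a prime matrix, and we recall the reason. If $P_0=AB$, the support of $P_0$ is a union of three rectangles, each the support of a column of $A$ times the support of the corresponding row of $B$. A rectangle within the support of $P_0$ has at most two cells. So the three rectangles partition the six cells, and they must be the three rows or the three columns. Accordingly $A$ or $B$ is a permutation matrix.

Let $\mathcal Q_{\delta,\varepsilon}$ be the set of stochastic matrices whose entries are within $\delta$ of $1/2$ on $\cH$ and at most $\varepsilon$ on $\cZ$. Suppose that $AB\in\mathcal Q_{\delta,\varepsilon}$, with $\varepsilon\leq\delta$ and $\delta$ small. By compactness, after inserting a permutation, $(A,B)$ is close to $(I,P_0)$ or to $(P_0,I)$. So \eqref{eq:entries} holds, and one factor is at least $1/3$ on $\cH$. By \eqref{eq:entries} and the inequalities $A_{ij}B_{jl}\leq\varepsilon$ along arrows, the other factor has all off-diagonal entries at most $3\varepsilon$.

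Thus one of the original factors has $\Delta\leq C\varepsilon$, and the other is within $C\varepsilon$ of the compact set
\[
\mathcal F_\delta=\bigcup_\Pi\left(\Pi\mathcal Q_{\delta,0}\cup\mathcal Q_{\delta,0}\Pi\right).
\]
By \eqref{eq:small},
\[
c\,\delta^3\varepsilon^{3\alpha}\leq\mu(\mathcal Q_{\delta,\varepsilon})\leq C\varepsilon^{3\alpha}\,\nu\{A:\operatorname{dist}(A,\mathcal F_\delta)\leq C\varepsilon\}.
\]
Letting $\varepsilon\to0$ gives $\nu(\mathcal F_\delta)\geq c\delta^3$. So one of the twelve sets in the union, say $\mathcal K$, has $\nu(\mathcal K)\geq c\delta^3$.

Let $\mathbf 1$ be the matrix of ones. For some permutation matrix $\Pi$, the set $\mathcal K$ lies in the three-dimensional face of matrices vanishing on the support of $\Pi$, within $C\delta$ of $P_1=(\mathbf 1-\Pi)/2$. Let $\Lambda=\Sigma-\Sigma^\top$, where $\Sigma$ is the matrix of a $3$-cycle. The matrices $P_1\Lambda=-\Pi\Lambda/2$ and $\Lambda P_1=-\Lambda\Pi/2$ are nonzero, have zero row sums, and vanish on the support of $\Pi$. So they are tangent to the face. The differential of multiplication at $(P_1,P_1)$ sends $(P_1\Lambda,-\Lambda P_1)$ to zero. On the product of the face with itself, it therefore has rank at most five.

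It follows that $\mathcal K^2=\{AB:A,B\in\mathcal K\}$ lies within $C\delta^2$ of a five-dimensional disc of radius $C\delta$. Its volume in the six-dimensional set $\cS_3$ is at most $C\delta^7$. The matrix $P_1^2=(\mathbf 1+\Pi^2)/4$ has positive entries, so the density of $\mu$ is bounded near it. Hence
\[
c\,\delta^6\leq\nu(\mathcal K)^2\leq\mu(\mathcal K^2)\leq C\delta^7,
\]
which is false for small $\delta$. \qed

\begin{thebibliography}{99}

\bibitem{AAR} G. E. Andrews, R. Askey and R. Roy, \emph{Special Functions}, Cambridge University Press, 1999.

\bibitem{BV} J. Bros and G. A. Viano, \emph{Connection between the algebra of kernels on the sphere and the Volterra algebra on the one-sheeted hyperboloid: holomorphic ``perikernels''}, Bull. Soc. Math. France 120 (1992), 169--225.

\bibitem{BD} S. P. J. Byrne and A. P. Dawid, \emph{Retrospective--prospective symmetry in the likelihood and Bayesian analysis of case-control studies}, Biometrika 101 (2014); arXiv:1202.2683.

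\bibitem{Ch} D. Chafa\"\i, \emph{The Dirichlet Markov ensemble}, J. Multivariate Anal. 101 (2010); arXiv:0709.4678.

\bibitem{CL} J.-F. Chamayou and G. Letac, \emph{A transient random walk on stochastic matrices with Dirichlet distributions}, Ann. Probab. 22 (1994), 424--430.

\bibitem{DL} A. P. Dawid and S. L. Lauritzen, \emph{Hyper Markov laws in the statistical analysis of decomposable graphical models}, Ann. Statist. 21 (1993), 1272--1317.

\bibitem{ES} F. vom Ende and F. Shahbeigi, \emph{Generating sets of stochastic matrices}, arXiv:2411.18946.

\bibitem{FV} J. Faraut and G. A. Viano, \emph{Volterra algebra and the Bethe--Salpeter equation}, J. Math. Phys. 27 (1986), 840--848.

\bibitem{GH} D. Geiger and D. Heckerman, \emph{A characterization of the Dirichlet distribution through global and local parameter independence}, Ann. Statist. 25 (1997), 1344--1369.

\bibitem{HGC} D. Heckerman, D. Geiger and D. M. Chickering, \emph{Learning Bayesian networks: the combination of knowledge and statistical data}, Machine Learning 20 (1995), 197--243.

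\bibitem{HL} N. J. Higham and L. Lin, \emph{On $p$th roots of stochastic matrices}, Linear Algebra Appl. 435 (2011), 448--463.

\bibitem{JS} P. Joshi and H. \v{S}migoc, \emph{Arbitrarily finely divisible matrices}, arXiv:2409.11125.

\bibitem{LL} Y. Le Jan and S. Lemaire, \emph{Products of Beta matrices and sticky flows}, Probab. Theory Related Fields 130 (2004); arXiv:math/0307106.

\bibitem{RS} D. J. Richman and H. Schneider, \emph{Primes in the semigroup of non-negative matrices}, Linear and Multilinear Algebra 2 (1974), 135--140.

\bibitem{SFJ} J. G. Sumner, J. Fern\'andez-S\'anchez and P. D. Jarvis, \emph{Lie Markov models}, J. Theoret. Biol. 298 (2012), 16--31.

\bibitem{ZS} P. Zwiernik and J. Q. Smith, \emph{The dependence of routine Bayesian model selection methods on irrelevant alternatives}, arXiv:1208.3553 (2012).

\end{thebibliography}
\end{document}
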